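\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vg}{\bm{g}}
\newcommand{\mG}{\bm{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Matrix Deviation With Linear Dependence on the Sub-Gaussian Constant
and Sharp Guarantees for Corrupted Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extended matrix deviation inequality of Chen and Liu, which governs
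recovery from corrupted sub-Gaussian measurements. For independent isotropic rows
in $\R^n$ with sub-Gaussian constant $K$, it bounds the deviation on a set $T$ by
$CK^2\gamma(T)$. Without corruption, the best general bound known is
$CK\sqrt{\log K}\,\gamma(T)$. We prove the bound $CK\gamma(T)$ for every set, up
to an additive term of order $\sqrt{\log n}$ that cannot be omitted. When $K$ is
measured in the convex order, we also show that the leading coefficient of the
signal complexity is exactly $K$, up to an error $o(\sqrt m)$, once the number of
rows satisfies $m\gg\log n$. As a result,
$(1+\eps)K^2(\omega_f^2+\omega_g^2)+O(\log n)$ measurements suffice for stable
constrained recovery, in place of $CK^4(\omega_f^2+\omega_g^2)$, and the factor
$K^2$ is best possible. The entries of a row may be dependent in any way. The main
tool is a partition of the unit ball into polynomially many cells, on each of
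which a sub-Gaussian vector acts like a Gaussian mixture.
\end{abstract}

\section{Introduction}
In corrupted sensing one observes
\begin{equation}
y=\Phi x^\star+v^\star+z
\end{equation}
with a known matrix $\Phi\in\R^{m\times n}$, and tries to separate a structured
signal $x^\star$ from a structured corruption $v^\star$ despite the noise $z$.
Let $f$ and $g$ be norms adapted to the two structures, and suppose
$\|z\|\le\delta$. The usual estimators are the constrained programs
\begin{align}
&\min_{x,v} f(x)\quad\text{s.t.}\quad g(v)\le g(v^\star),\ \|y-\Phi x-v\|\le\delta,\label{con1}\\
&\min_{x,v} g(v)\quad\text{s.t.}\quad f(x)\le f(x^\star),\ \|y-\Phi x-v\|\le\delta,\label{con2}
\end{align}
and the partially and fully penalized programs
\begin{align}
&\min_{x,v} f(x)+\lambda g(v)\quad\text{s.t.}\quad\|y-\Phi x-v\|\le\delta,\label{pen1}\\
&\min_{x,v}\tfrac12\|y-\Phi x-v\|^2+\tau_1f(x)+\tau_2g(v).\label{pen2}
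\end{align}

Chen and Liu \cite{CL} analyze all of them through one inequality. Put
$A=\sqrt m\,\Phi$ and
\[
Z_{a,b}=\|Aa+\sqrt m\,b\|-\sqrt m\sqrt{\|a\|^2+\|b\|^2}.
\]
If the rows of $A$ are independent, centered and isotropic, with sub-Gaussian norm
at most $K$, then \cite[Theorem 1]{CL} states that
\begin{equation}\label{old}
\E\sup_{(a,b)\in T}|Z_{a,b}|\le CK^2\gamma(T),
\end{equation}
where $\gamma$ is the Gaussian complexity. It follows that \eqref{con1} and
\eqref{con2} succeed with about $CK^4(\omega_f^2+\omega_g^2)$ measurements, where
$\omega_f$ and $\omega_g$ are the Gaussian widths of the two tangent cones.

\subsection{Contribution}
We keep the measurement model of \cite{CL}. Write $L=\log(eK)$, and take $T$ inside
the unit ball for this summary.
\begin{itemize}
\item Theorem \ref{thm:linear} replaces the right side of \eqref{old}, for all
$m$, $n$ and $T$, by
\[
CK\gamma(T)+CK\sqrt L\,\min\big\{\gamma(T),\,K^2\sqrt{L\log(2n)}\big\}.
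\]
This is linear in $K$ as soon as $\gamma^2(T)\ge K^4L^2\log(2n)$.
\item Theorem \ref{thm:sharp} and Corollary \ref{cor:sharp} remove the unspecified
leading constant. With $K$ normalized as in Condition \ref{cond} and
$m\ge C(K,\eps)\log(2n)$, the deviation is at most
$(1+\eps)K\gamma(T_1)+\sqrt2K\gamma(T_2)+\eps\sqrt m$. Here $T_1$ and $T_2$ are the
projections of $T$ onto $\R^n$ and $\R^m$.
\item Theorem \ref{thm:con} lowers the sample size for constrained recovery to
$(1+\eps)K^2(\omega_f^2+\omega_g^2)$, under the same condition on $\log n$. No
number smaller than $K^2$ works. Theorem \ref{thm:pen} treats the penalized programs.
\end{itemize}

\subsection{Related Work}
\subsubsection{Deviation of Random Matrices on Sets}
For Gaussian matrices, bounds with leading constant one are due to Gordon
\cite{Gordon}, and Schechtman \cite{Sch} treats general norms. Liaw \textit{et al.}
\cite{LMPV} prove \eqref{old} for $b=0$. Jeong \textit{et al.} \cite{JLPY} improve
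their factor $K^2$ to $K\sqrt{\log K}$ and show that no smaller factor works for all
sets. Theorem \ref{thm:linear} shows that this obstruction occurs only when
$\gamma^2(T)$ is logarithmic in $n$. Plan and Vershynin \cite{PV} obtain a linear
dependence in a different model, with independent columns of fixed length. Oymak and
Tropp \cite{OT} recover Gaussian constants when all entries are independent.

The closest result is that of Webb and Lynch-Davies \cite{WL}. They show that the
singular values of $A$ lie between $\sqrt m\pm K\sqrt n$, up to dimension-free
corrections. This is the case $T=\Sp^{n-1}\times\{0\}$, and for that set their bound
is sharper than ours. Their proof tracks a resolvent, so it is tied to the whole
sphere. We obtain the coefficient $K$ on arbitrary sets.

\subsubsection{Corrupted Sensing}
For Gaussian $\Phi$, Foygel and Mackey \cite{FM} show that about
$\omega_f^2+\omega_g^2$ measurements suffice for constrained recovery, and
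\cite{ZLL,SCL} establish the phase transitions. Theorem \ref{thm:con} gives the same
leading term at $K=1$ and extends it to all sub-Gaussian rows.

\subsubsection{Structure of Sub-Gaussian Vectors}
We rely on the convex comparison theorem of van Handel \cite{vH} and on the
log-concave coupling of Hua, Song and Tudose \cite{HST}. The stochastic integral in
Lemma \ref{lem:rep} is the one used in \cite{Song,HST}; see \cite{EMZ} for related
martingale embeddings. It is classical that \emph{typical} marginals of a
high-dimensional vector are close to Gaussian mixtures \cite{vW}, whereas Lemma
\ref{lem:clt} describes all marginals. The greedy step in Lemma \ref{lem:dec} follows
the weak regularity method \cite{FK}, and our use of smoothed maxima follows
Chatterjee \cite{Cha}.

\subsection{Organization}
Section \ref{sec:pre} fixes notation and quotes the main external results. Section
\ref{sec:dev} states the deviation inequalities, Section \ref{sec:rec} applies them to
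recovery, and Section \ref{sec:con} lists what remains open. The longer proofs are in
the appendices.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\B$ for the unit ball of
$\R^n$, and $\vg$ for a standard Gaussian vector of the appropriate dimension. The
letters $C$ and $c$ denote positive constants, which are absolute unless a dependence
is stated. All our processes are continuous in their index, so it is enough to bound
suprema over finite sets.

\subsection{Convex Geometry}
For a bounded set $T$, let
\[
\omega(T)=\E\sup_{x\in T}\ip{\vg}{x},\qquad
\gamma(T)=\E\sup_{x\in T}|\ip{\vg}{x}|,\qquad \rad(T)=\sup_{x\in T}\|x\|.
\]
Then $\omega(T)\le\gamma(T)$ and $\rad(T)\le2\gamma(T)$. Let $\mathcal T_f$ and
$\mathcal T_g$ be the closed cones of descent directions of $f$ at $x^\star$ and of
$g$ at $v^\star$. Put $\omega_f=\omega(\mathcal T_f\cap\Sp^{n-1})$ and
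$\omega_g=\omega(\mathcal T_g\cap\Sp^{m-1})$, with $\omega(\emptyset)=0$.

If $\Pi$ is the projection onto a closed convex cone $\mathcal T\subset\R^m$, then
$\|\Pi v\|$ is a convex $1$-Lipschitz function of $v$. Moreau's decomposition and
\cite[Proposition 10.2]{ALMT} give
\begin{equation}\label{moreau}
\dist^2(v,\mathcal T)=\|v\|^2-\|\Pi v\|^2,\qquad
\E\|\Pi\vg\|^2\le\omega^2(\mathcal T\cap\Sp^{m-1})+1.
\end{equation}

\subsection{High-Dimensional Probability}
We write $X\cx Y$ if $\E\varphi(X)\le\E\varphi(Y)$ for every convex $\varphi$. The
following is assumed throughout.

\begin{condition}\label{cond}
The rows $X_1,\dots,X_m$ of $A$ are independent, $\E X_iX_i^T=I_n$, and $X_i\cx K\vg$.
\end{condition}

This forces $\E X_i=0$, $K\ge1$ and $\|X_i\|_{\psi_2}\le CK$. The next fact gives the
converse. Hence Condition \ref{cond} is the model of \cite{CL}, with $K$ changed by at
most an absolute factor.

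\begin{fact}[{\cite[Theorem 1.1]{vH}}]\label{f:vh}
Every centered sub-Gaussian vector $X$ satisfies $X\cx C\|X\|_{\psi_2}\,\vg$.
\end{fact}

\begin{fact}[{\cite[Proposition 3.3]{HST}}]\label{f:hst}
Let $Y$ take finitely many values, with $Y\cx(1-\theta)\vg$ for some $\theta\in(0,1)$.
Then $Y$ can be coupled with a standard Gaussian vector $G$ so that $\E[G\mid Y]=Y$ and
the law of $G$ given $Y$ has a log-concave density with respect to Gaussian measure.
\end{fact}

\begin{fact}[Majorizing Measure Theorem \cite{Tal}]\label{f:mm}
Every finite set $T$ in a Euclidean space has subsets $T^{(k)}$, $k\ge0$, with
$|T^{(k)}|\le2^{2^k}$ and $\sum_k2^{k/2}\dist(x,T^{(k)})\le C\omega(T)$ for all $x\in T$.
\end{fact}

Other standard inequalities are stated in Appendix \ref{app:facts}.

\section{Extended Matrix Deviation Inequalities}\label{sec:dev}
Our first result holds in all dimensions, and its dependence on $K$ is explicit.

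\begin{theorem}[Linear Dependence on $K$]\label{thm:linear}
Let $T\subset\R^n\times\R^m$ be bounded, let $L=\log(eK)$, and put
\[
\Gamma(T)=K\gamma(T)+K\sqrt L\,\min\big\{\gamma(T),\,K^2\sqrt{L\log(2n)}\,\rad(T)\big\}.
\]
Then $\E\sup_T|Z_{a,b}|\le C\Gamma(T)$. For every $t\ge0$, with probability at least
$1-e^{-t^2}$,
\[
\sup_{(a,b)\in T}|Z_{a,b}|\le C\big[\Gamma(T)+tK\sqrt L\,\rad(T)\big].
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:linear}.
\end{proof}

By Fact \ref{f:vh}, the theorem also holds with $K=\max_i\|X_i\|_{\psi_2}$, so it
contains \eqref{old}. The first entry of the minimum extends the bound of \cite{JLPY}
to corrupted sensing. The second entry is the new phenomenon.

\begin{remark}[The logarithmic term is needed]\label{rem:log}
We use sparse entries, as in \cite{JLPY}. Let the entries of $A$ be independent, equal
to $\pm p^{-1/2}$ with probability $p/2$ each and zero otherwise. For large $K$,
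Condition \ref{cond} holds with $1/p=cK^2L$. Let $n\ge2$ and
$m=\lfloor\log n/(2p)\rfloor$. Each column vanishes with probability at least
$e^{-2pm}\ge1/n$, so some column vanishes with probability at least $1-1/e$. The
expected deviation on $T=\{(e_j,0):j\le n\}$ is therefore at least
$cK\sqrt{L\log n}$, while $K\gamma(T)\le CK\sqrt{\log n}$.
\end{remark}

The second result finds the leading constant. We state it for all Lipschitz functions,
because recovery will require the distance to a cone.

\begin{theorem}[Sharp Leading Constant]\label{thm:sharp}
For $K\ge1$ and $\eps\in(0,1)$ there is $c=c(K,\eps)>0$ with the following property.
Let $\log(2n)\le cm$, let $T\subset\B$, and let $\psi:\R^m\to\R$ be $1$-Lipschitz. Then,
with probability at least $1-e^{-cm}$,
\[
\sup_{a\in T}|\psi(Aa)-\E\psi(Aa)|\le(1+\eps)K\omega(T)+\eps\sqrt m.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:sharp}.
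\end{proof}

By decreasing $c$ in the hypothesis $\log(2n)\le cm$, we can make $1/m$ and
$\log(2mn)/m$ as small as we like. We use this without further comment.

\begin{corollary}\label{cor:sharp}
Let $T\subset\R^n\times\R^m$ be bounded, with projections $T_1\subset\R^n$ and
$T_2\subset\R^m$. There is $c=c(K,\eps)>0$ such that, if $\log(2n)\le cm$, then with
probability at least $1-e^{-cm}$,
\[
\sup_{(a,b)\in T}|Z_{a,b}|\le(1+\eps)K\gamma(T_1)+\sqrt2K\gamma(T_2)+\eps\sqrt m\,\rad(T).
\]
\end{corollary}
\begin{proof}
Assume $\rad(T)=1$. For $\alpha\in\eps\mathbb Z\cap[0,1]$ define the $1$-Lipschitz function
\[
\psi_\alpha(v)=\sup_{b\in T_2}\Big|\|v+\sqrt m\,b\|-\sqrt m\sqrt{\alpha^2+\|b\|^2}\Big|.
\]
Let $(a,b)\in T$. Since $Z_{0,b}=0$, we may assume $a\ne0$. Choose $\alpha$ within
$\eps$ of $\|a\|$, so that $|Z_{a,b}|\le\psi_\alpha(Aa)+\eps\sqrt m$.

For $v\ne0$ and any $v'$, the triangle inequality in the plane gives
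$|\|v\|-\|v'\||+(\|v\|^2+\|v'\|^2)^{1/2}\ge\sqrt2\|v\|$. Hence
\[
\Big|\|v+v'\|-\sqrt{\|v\|^2+\|v'\|^2}\Big|
=\frac{2|\ip v{v'}|}{\|v+v'\|+\sqrt{\|v\|^2+\|v'\|^2}}\le\frac{\sqrt2\,|\ip v{v'}|}{\|v\|}.
\]
Take $v'=\sqrt m\,b$, and let $v$ be a nearest point to $Aa$ on the sphere of radius
$\sqrt m\|a\|$. The distance $\Delta=\|Aa-v\|$ is at most
$|\|Aa\|^2-m\|a\|^2|/(\sqrt m\|a\|)$. Since $\E\ip{X_i}a^4\le3K^4\|a\|^4$, we get
$\E\Delta\le\sqrt3K^2\|a\|$. Also $Aa\cx K\|a\|\vg$, as the convex order passes to
product measures. Therefore
\[
\E\psi_\alpha(Aa)\le\E\Delta+\eps\sqrt m+\frac{\sqrt2}{\|a\|}
\E\Big[\sup_{b\in T_2}|\ip{Aa}b|+\Delta\Big]\le\sqrt2K\gamma(T_2)+\eps\sqrt m+CK^2.
\]
Apply Theorem \ref{thm:sharp} on $T_1$ to each $\psi_\alpha$, take a union bound over
$\alpha$, and rescale $\eps$.
\end{proof}

\begin{remark}[Optimality]\label{rem:opt}
Let $X_i=K\chi_i\vg_i$, with independent Bernoulli variables $\chi_i$ of mean $K^{-2}$.
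This is Vershynin's selector example, also used in \cite[Section 1.1]{WL}, and it
satisfies Condition \ref{cond}. The nonzero rows form $K$ times a Gaussian matrix with
about $m/K^2$ rows. If $m/n$ converges to a limit above $K^2$, the extreme singular
values are $\sqrt m\pm K\sqrt n+o(\sqrt m)$. Thus the coefficient $K$ of $\omega(T)$ and
of $\gamma(T_1)$ is optimal for every $K$. The factor $\sqrt2$ is needed already for
Gaussian $A$: on $T=\{(e_1,b)/\sqrt2:b\in\Sp^{m-1}\}$ the expected deviation is at least
$\sqrt m-C$, while $\gamma(T_1)\le1$ and $\gamma(T_2)\le\sqrt{m/2}$.
\end{remark}

\section{Recovery From Corrupted Sub-Gaussian Measurements}\label{sec:rec}
In this section $(\hat a,\hat b)=(\hat x-x^\star,\hat v-v^\star)$ is the error of any
solution of the program under discussion.

\subsection{Recovery via Constrained Optimization}
\begin{theorem}[Constrained Recovery]\label{thm:con}
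For $\eps\in(0,1)$ there is $c=c(K,\eps)>0$ such that, if
\[
m\ge(1+\eps)K^2(\omega_f^2+\omega_g^2)\qquad\text{and}\qquad\log(2n)\le cm,
\]
then with probability at least $1-2e^{-cm}$ the programs \eqref{con1} and \eqref{con2}
satisfy $\|(\hat a,\hat b)\|\le53\,\delta/\eps$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the projection onto $-\mathcal T_g$, let $\psi=\dist(\cdot,-\mathcal T_g)$,
and put $d=\E\|\Pi\vg\|^2$. For a unit vector $a$, \eqref{moreau} gives
\[
m-K^2\omega_g^2\le\psi^2(Aa)+K^2+\big|\|Aa\|^2-m\big|+\big(\|\Pi Aa\|^2-K^2d\big)_+.
\]
The third term has mean at most $K^2\sqrt{3m}$. The fourth is convex in $Aa$, so its mean
is at most $K^2\E(\|\Pi\vg\|^2-d)_+$. By the Gaussian Poincar\'e inequality this is at
most $2K^2\sqrt m$. Taking square roots and then expectations,
\[
\E\psi(Aa)\ge\sqrt{m-K^2\omega_g^2}-4Km^{1/4}\ge K\omega_f+\frac{\eps\sqrt m}4-4Km^{1/4}.
\]
The last step uses $m-K^2\omega_g^2-K^2\omega_f^2\ge\eps m/2$.

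Apply Theorem \ref{thm:sharp} on $\mathcal T_f\cap\Sp^{n-1}$, with accuracy $\eps/32$,
both to $\psi$ and to the Euclidean norm. Since $K\omega_f\le\sqrt m$, we obtain
\[
\psi(Aa)\ge\frac\eps8\sqrt m\,\|a\|,\qquad\|Aa\|\le3\sqrt m\,\|a\|\qquad
\text{for all }a\in\mathcal T_f.
\]
Optimality and feasibility give $\hat a\in\mathcal T_f$, $\hat b\in\mathcal T_g$ and
$\|\Phi\hat a+\hat b\|\le2\delta$. Hence $\|\hat a\|\le16\delta/\eps$ and
$\|\hat b\|\le2\delta+3\|\hat a\|\le50\delta/\eps$.
\end{proof}

\begin{remark}
Take $v^\star=0$, $\delta=0$ and the rows of Remark \ref{rem:opt}. Then \eqref{con1} is
ordinary compressed sensing with about $m/K^2$ Gaussian measurements. By the phase
transition in \cite[Theorem II]{ALMT}, it fails with probability tending to one when
$m\le(1-\eps)K^2\omega_f^2$ and $\omega_f^2/\sqrt n\to\infty$. So the common factor $K^2$
in Theorem \ref{thm:con} cannot be lowered.
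\end{remark}

\subsection{Recovery via Penalized Optimization}
Let $\alpha_f$ and $\alpha_g$ be the maxima of $f$ and $g$ on the unit spheres. For
\eqref{pen2} assume, as in \cite{CL}, that $\tau_1\ge\beta f^*(\Phi^Tz)$ and
$\tau_2\ge\beta g^*(z)$ for some $\beta>1$, where stars denote dual norms. Define
\begin{align*}
\mathcal C_2&=\{(a,b):\ip au+\lambda\ip bs\le0\},\\
\mathcal C_3&=\{(a,b):\tau_1\ip au+\tau_2\ip bs\le[\tau_1f(a)+\tau_2g(b)]/\beta\},
\end{align*}
where the inequalities must hold for all $u\in\partial f(x^\star)$ and
$s\in\partial g(v^\star)$. The proofs of \cite[Theorems 3 and 4]{CL} contain two
deterministic facts. For \eqref{pen1}, the error lies in $\mathcal C_2$ and
$\|\Phi\hat a+\hat b\|\le2\delta$. For \eqref{pen2}, it lies in $\mathcal C_3$ and
$\|\Phi\hat a+\hat b\|^2\le4(\tau_1\alpha_f+\tau_2\alpha_g)\|(\hat a,\hat b)\|$.

\begin{theorem}[Penalized Recovery]\label{thm:pen}
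Let $T=\mathcal C_2\cap\Sp^{n+m-1}$ for \eqref{pen1} and
$T=\mathcal C_3\cap\Sp^{n+m-1}$ for \eqref{pen2}. Suppose that
\[
m\ge CK^2\gamma^2(T)+CK^6L^2\log(2n)\qquad\text{or}\qquad
m\ge\max\{6K^2\gamma^2(T),\,C(K)\log(2n)\}.
\]
Then, outside an event of probability $e^{-c(K)m}$, the error $\|(\hat a,\hat b)\|$ is at
most $C\delta$ for \eqref{pen1} and at most $C(\tau_1\alpha_f+\tau_2\alpha_g)$ for
\eqref{pen2}.
\end{theorem}
\begin{proof}
By the facts above, it suffices to show that $\sup_T|Z_{a,b}|\le0.99\sqrt m$. Under the
first hypothesis, use Theorem \ref{thm:linear} with $t=c\sqrt{m/(K^2L)}$. Under the
second, use Corollary \ref{cor:sharp} with $\eps=10^{-3}$, noting that
$\gamma(T_1),\gamma(T_2)\le\gamma(T)$ and $(1+\sqrt2)/\sqrt6<0.986$.
\end{proof}

\section{Conclusion}\label{sec:con}
Apart from a term logarithmic in the dimension, the extended deviation inequality is
linear in $K$, and the worst-case cost of sub-Gaussian rows in constrained recovery is
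exactly a factor $K^2$. Two gaps remain. The coefficient of $\sqrt{\log n}$ is $K^3L$ in
Theorem \ref{thm:linear}, while Remark \ref{rem:log} only forces $K\sqrt L$. Also, our
constant $c(K,\eps)$ in Theorem \ref{thm:sharp} is extremely small, and we have not found
the sharp leading constant in the range $\log n\ll\gamma^2(T)\ll m$.

\appendices
\section{Standard Inequalities}\label{app:facts}
The following can be found in \cite{BLM,LT,Tropp}, as can the symmetrization and
contraction principles.

\begin{fact}[Gaussian Bounds]\label{f:gauss}
(i) If $F$ is $\rho$-Lipschitz, then
$\E e^{\lambda(F(\vg)-\E F(\vg))}\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$.
(ii) A standard Gaussian $m\times n$ matrix satisfies
$\E\sup_{u\in U}\|\mG u\|\le\omega(U)+\sqrt m\rad(U)$.
(iii) A set $U$ contains a $\rho$-net of size at most $\exp(C\omega^2(U)/\rho^2)$.
\end{fact}

\begin{fact}[Matrix Khintchine Inequality]\label{f:nck}
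For symmetric $n\times n$ matrices $M_j$ and independent standard Gaussians or random
signs $\nu_j$, we have $\E\|\sum_j\nu_jM_j\|\le(2\log(2n)\|\sum_jM_j^2\|)^{1/2}$.
\end{fact}

\begin{fact}[Bernstein and McDiarmid]\label{f:bern}
(i) If $W_i$ are independent and $\sum_i\E|W_i|^p\le p!\,v/2$ for all integers $p\ge2$,
then $\PP\{|\sum_i(W_i-\E W_i)|>\sqrt{2v}\,s+s^2\}\le2e^{-s^2}$.
(ii) If a function $F$ of $m$ independent variables changes by at most $\rho$ when one
variable is changed, then $\PP\{F>\E F+s\}\le e^{-2s^2/(m\rho^2)}$.
\end{fact}

\section{The Structure of a Sub-Gaussian Row}
The first lemma attaches to each row a bounded random matrix, which will play the role of
a conditional covariance.

\begin{lemma}\label{lem:rep}
Let $X$ be isotropic with $X\cx K\vg$. It can be coupled with a standard Gaussian vector
$G$ and a random matrix $0\preceq Q\preceq K^2I$ so that, for all $u\in\R^n$,
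\begin{equation}\label{moments}
\E Q=I,\qquad\E[KG\mid X]=X,\qquad\E[\ip{KG-X}u^2\mid X]\le K^2\|u\|^2,
\end{equation}
and, for all $\zeta\in\mathbb C$ and all bounded measurable $\chi$,
\begin{equation}\label{identity}
\E\chi(X)e^{\zeta\ip Xu}
=\E\Big[\chi(X)\,e^{\zeta^2u^TQu/2}\,e^{\zeta K\ip Gu-\zeta^2K^2\|u\|^2/2}\Big].
\end{equation}
\end{lemma}
\begin{proof}
We construct $(X,G,Q)$ so that, for an independent $\vg$,
\begin{equation}\label{indep}
G':=KG-X+Q^{1/2}\vg\ \text{ has law }\mathcal N(0,K^2I)\text{ and is independent of }X.
\end{equation}
This suffices. Comparing covariances in $X+G'=KG+Q^{1/2}\vg$ gives $\E Q=I$. The first two
moments of $G'$ given $X$ yield the rest of \eqref{moments}. Computing
$\E\chi(X)e^{\zeta\ip{X+G'}u}$ from both sides of the same equation gives \eqref{identity}.

The construction does not use isotropy, so we may scale to $K=1$. Suppose first that $X$
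meets the hypotheses of Fact \ref{f:hst}, and take the resulting $G$. By Caffarelli's
theorem \cite{Caf}, a law with a log-concave density relative to Gaussian measure is a
$1$-Lipschitz image of that measure. So we may take $G=\Psi_X(B_1)$, where $\Psi_X$ is
$1$-Lipschitz and $B$ is a Brownian motion independent of $X$. It\^o's formula for
$\E[\Psi_X(B_1)\mid X,B_t]$ gives
\[
G-X=\int_0^1J_t\,dB_t,\qquad\|J_t\|\le1.
\]
Put $Q=I-\int_0^1J_tJ_t^T\,dt$. As $J$ is bounded, the exponential martingale satisfies
\[
\E\big[\exp\big(\ip{G-X}u-\tfrac12u^T(I-Q)u\big)\mid X\big]=1.
\]
This says that $\E[e^{\ip{G'}u}\mid X]=e^{\|u\|^2/2}$, which is \eqref{indep}.

For general $X$, apply this to $(1-1/k)\E[X\mid\mathcal F_k]$, where the finite
$\sigma$-fields $\mathcal F_k$ increase to $\sigma(X)$. The resulting triples are tight,
and \eqref{indep} is preserved by any subsequential limit in law.
\end{proof}

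From now on $(X_i,G_i,Q_i)$ are independent triples of this kind, and $\mG$ is the
standard Gaussian matrix with rows $G_i$. Then $\E[K\mG\mid A]=A$. Jensen's inequality for
the exponential moments of $\sup_U\|Au\|$, together with Fact \ref{f:gauss}, gives
\begin{equation}\label{chevet}
\PP\Big\{\sup_{u\in U}\|Au\|>K\omega(U)+K\rad(U)(\sqrt m+s)\Big\}\le e^{-s^2/2}.
\end{equation}

The dimension enters through the next lemma, which says that the quadratic forms of $Q$
have only logarithmic entropy.

\begin{lemma}\label{lem:net}
If $0\preceq Q\preceq K^2I$ and $\E Q=I$, then the set $\{u^TQu:u\in\B\}\subset L_2$
contains a $\rho$-net of size at most $(2n)^{CK^2/\rho^2}$.
\end{lemma}
\begin{proof}
Write $Q=\sum_j\varphi_jM_j$, where $(\varphi_j)$ is an orthonormal basis for the span of
the entries of $Q$ in $L_2$. Then $\sum_jM_j^2=\E Q^2\preceq K^2I$. The set is isometric
to $\{(u^TM_ju)_j:u\in\B\}$. By Fact \ref{f:nck}, its Gaussian width is at most
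$\E\|\sum_j\nu_jM_j\|\le K\sqrt{2\log(2n)}$. Now use Fact \ref{f:gauss}(iii).
\end{proof}

For $p\in\{1,2\}$ and $\sigma\ge1$, a \emph{$(p,\sigma)$-test} is a function
$u\mapsto\E[Fh_u]$ on $\B$. Here $F$ and $h_u$ are complex random variables with
$\|F\|_{L_2}\le\sigma$ and $|\E h_u\overline{h_{u'}}|\le|\ip u{u'}|^p$. In particular
$\|h_u\|_{L_2}\le1$.

\begin{lemma}\label{lem:dec}
Assign at most $N$ $(p,\sigma)$-tests to each $w\in2\B$. There are a set
$\mathcal W\subset2\B$ and symmetric convex sets $V_w\subset\B$ such that
\[
\B\subset\bigcup_{w\in\mathcal W}(w+V_w),\qquad
\log|\mathcal W|\le(2\sigma^2)^{2/p}\log(5\sigma^2N),
\]
and every test assigned to $w$ has modulus at most $1$ on $V_w$.
\end{lemma}
\begin{proof}
Put $\eta=(2\sigma^2)^{-1/p}$ and fix a test. Suppose that $u_1,\dots,u_k\in\B$ satisfy
$|\E Fh_{u_j}|>1$ for all $j$, and $|\ip{u_j}{u_l}|\le\eta$ for $j\ne l$. With suitable
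unimodular $\theta_j$,
\[
k\le\E\Big[F\sum_j\theta_jh_{u_j}\Big]\le\sigma\sqrt{k+k^2/(2\sigma^2)},
\]
so $k\le2\sigma^2$. Choose a longest such sequence for each test assigned to $w$, and let
$\mathcal D_w$ be their union. Define
\[
V_w=\{u\in\B:|\ip ud|\le\eta\text{ for all }d\in\mathcal D_w\}.
\]
By maximality, the tests assigned to $w$ are bounded by $1$ on $V_w$.

Given $a\in\B$, start at $w=0$. While $a-w\notin V_w$, choose $d\in\pm\mathcal D_w$ with
$\ip{a-w}d>\eta$ and replace $w$ by $w+\eta d$. Each step lowers $\|a-w\|^2$ by at least
$\eta^2$. Thus $\|a-w\|\le1$ and $w\in2\B$ throughout, and there are at most $\eta^{-2}$
steps. At each step there are at most $4\sigma^2N+1$ options, including stopping. Let
$\mathcal W$ be the set of final points.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
We split each $a\in\B$ as $w+u$. The part $w$ has few possible values, and the part $u$
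concentrates at scale $K$. Let $(X,G,Q)$ be the triple of a uniformly random row. It again
satisfies \eqref{moments} and \eqref{identity}. Write $H(\rho)=\rho\sqrt m+\rho^2$ and
$K_1=4K\sqrt L$.

\smallskip\noindent\textbf{Step 1: A criterion for concentration.}
Call $u$ \emph{$\kappa$-regular} if $\E e^{\ip Xu^2/\kappa^2}\le1+16/\kappa^2$. In that
case Fact \ref{f:bern}(i), with $W_i=\ip{X_i}u^2/\kappa^2$ and $v=32m/\kappa^2$, gives
\begin{equation}\label{regular}
\PP\big\{|\|Au\|^2-m\|u\|^2|>8H(\kappa s)\big\}\le2e^{-s^2}.
\end{equation}
Every $u\in\B$ is $K_1$-regular. Indeed, splitting according to whether
$|\ip Xu|\le K_1$ gives
\[
\E e^{\ip Xu^2/K_1^2}-1\le\frac2{K_1^2}+e^{1-4L}\,\E e^{\ip Xu^2/(4K^2)}
\le\frac2{K_1^2}+\frac{\sqrt2}{e^3K^4}\le\frac{16}{K_1^2}.
\]
In particular $\E\ip Xw^4\le512K_1^2$ for $w\in2\B$.

\smallskip\noindent\textbf{Step 2: The decomposition.}
For $u\in\B$ let $h_u=e^{\ip Gu^2/8}-\E e^{\ip Gu^2/8}$. The mean subtracted here is at
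most $2/\sqrt3$. With $d=(1-\|u\|^2/4)(1-\|u'\|^2/4)\ge9/16$, a Gaussian integral gives
\[
0\le\E h_uh_{u'}=\big(d-\ip u{u'}^2/16\big)^{-1/2}-d^{-1/2}\le\ip u{u'}^2.
\]
Assign to $w$ the tests $\E[Fh_u]$ in which $F$ is either $\ip Xw^2$ or a member of the
$1$-net of Lemma \ref{lem:net}. These are $(2,\sigma)$-tests with $\sigma^2=512K_1^2$.
Lemma \ref{lem:dec} provides $\mathcal W$ with
\[
\log|\mathcal W|\le D:=CK^4L\log(2n),
\]
and for $w\in\mathcal W$ and $u\in V_w$ we have
\begin{equation}\label{weights}
\E\big[u^TQu\,e^{\ip Gu^2/8}\big]\le\tfrac2{\sqrt3}+2\le4,\qquad
\E\big[\ip Xw^2e^{\ip Gu^2/8}\big]\le\tfrac8{\sqrt3}+1\le6.
\end{equation}

We claim that every such $u$ is $4K$-regular. Put $q=u^TQu/K^2\le\|u\|^2$. By
\eqref{identity} and the inequality $e^x-1\le xe^x$, for real $\lambda$,
\[
\E e^{\lambda\ip Xu/K}-1
=\E\big[(e^{\lambda^2q/2}-1)e^{\lambda\ip Gu-\lambda^2\|u\|^2/2}\big]
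\le\frac{\lambda^2}2\E\big[qe^{\lambda\ip Gu}\big].
\]
Integrate in $\lambda$ against the $\mathcal N(0,1/8)$ density. That density times
$\lambda^2/2$ is at most a quarter of the $\mathcal N(0,1/4)$ density. Hence
\[
\E e^{\ip Xu^2/(16K^2)}-1\le\tfrac14\E\big[qe^{\ip Gu^2/8}\big]\le K^{-2},
\]
which is the claim.

\smallskip\noindent\textbf{Step 3: The cross term.}
For all real $r$ and $x$,
\[
e^{rx-2r^2}\le1+rx+2r^2e^{x^2/8}.
\]
This is Taylor's formula in $r$, because the second derivative of the left side is
$((x-4r)^2-4)e^{-(x-4r)^2/8}e^{x^2/8}\le4e^{x^2/8}$. Let $u\in V_w$, and take
$r=\lambda\ip{X_i}w$ and $x=\ip{X_i}u/K$. Jensen's inequality given $X$ and
\eqref{weights} show that $\E[\ip Xw^2e^{\ip Xu^2/(8K^2)}]\le6$. Multiplying over the rows,
\[
\E\exp\Big(\frac\lambda K\big(\ip{Aw}{Au}-m\ip wu\big)-2\lambda^2\|Aw\|^2\Big)
\le e^{12\lambda^2m}.
\]
So for each fixed $\lambda>0$, with probability at least $1-2e^{-s^2}$,
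\begin{equation}\label{cross}
|\ip{Aw}{Au}-m\ip wu|\le K\big[\lambda(2\|Aw\|^2+12m)+s^2/\lambda\big].
\end{equation}

\smallskip\noindent\textbf{Step 4: A bound at one point.}
Fix $t\ge1$. Let $\Omega_1$ be the event that
$|\|Aw\|^2-m\|w\|^2|\le32H(K_1(\sqrt D+t))$ for all $w\in\mathcal W$. By \eqref{regular}
for $w/2$, it has probability at least $1-2e^{-t^2}$. Consider the two choices
\begin{equation}\label{choices}
(\kappa,s_0,\Omega)=\big(K,\ \sqrt L(\sqrt D+t),\ \Omega_1\big)\qquad\text{and}\qquad
(\kappa,s_0,\Omega)=(K_1,\ t,\ \text{the sure event}).
\end{equation}
For both, every unit vector $(a,b)$ and every $s\ge s_0$ satisfy
\begin{equation}\label{point}
\PP\big(\Omega\cap\big\{|\|Aa+\sqrt m\,b\|^2-m|>CH(\kappa s)\big\}\big)\le6e^{-s^2}.
\end{equation}
To see this, write the difference as $\|Aa\|^2-m\|a\|^2+2\sqrt m\ip b{Aa}$. We have
$|\ip b{Aa}|\le\sqrt2Ks$ with probability at least $1-2e^{-s^2}$. For the second choice,
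\eqref{regular} finishes the argument. For the first, write $a=w+u$ with $u\in V_w$ and
expand the square. The term in $w$ alone is controlled by $\Omega_1$, which also gives
$\|Aw\|\le C(\sqrt m+Ks)$. The term in $u$ alone is controlled by \eqref{regular} with
$4K$. The mixed term is controlled by \eqref{cross} with $\lambda=s/(\sqrt m+Ks)$.

\smallskip\noindent\textbf{Step 5: Chaining.}
Let $x,x'\in\R^{n+m}$ lie in a plane with orthonormal basis $e,e'$. Let $M$ be the positive
semidefinite operator on this plane with $\|M(a,b)\|=\|Aa+\sqrt m\,b\|$. Apply
\eqref{point} to $e$, $e'$ and $(e+e')/\sqrt2$. On $\Omega$, outside probability
$18e^{-s^2}$, we get $\|M^2-mI\|\le CH(\kappa s)$, and hence
$\rho:=\|M-\sqrt mI\|\le C\kappa s$. On the plane, $Z_v=\|Mv\|-\sqrt m\|v\|$ has gradient
\[
(M-\sqrt mI)\frac{Mv}{\|Mv\|}+\sqrt m\Big(\frac{Mv}{\|Mv\|}-\frac v{\|v\|}\Big),
\]
whose norm is at most $3\rho$. So $Z$ is $3\rho$-Lipschitz there, the case of singular $M$
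following by continuity. Thus
\[
\PP\big(\Omega\cap\{|Z_x-Z_{x'}|>C\kappa s\|x-x'\|\}\big)\le18e^{-s^2}\qquad(s\ge s_0).
\]

Take the sets of Fact \ref{f:mm}, and let $k_0$ be the least integer with
$2^{k_0}\ge s_0^2$. Use the last bound with $s=2^{1+k/2}$ for all pairs in
$T^{(k)}\times(T^{(k+1)}\cup\{0\})$, $k\ge k_0$. The failure probabilities sum to at most
$Ce^{-s_0^2}$. Join each $x\in T$ to $0$ through its nearest points in the sets $T^{(k)}$,
$k\ge k_0$. This gives
\[
\sup_{x\in T}|Z_x|\le C\kappa\big[\omega(T)+s_0\rad(T)\big]
\]
with probability at least $1-Ce^{-t^2}$. Use the better choice in \eqref{choices}, and
replace $t$ by $t+C$. This proves the tail bound for all $t\ge0$, and integration gives the
bound in expectation.\hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Steps 1 and 2 replace the rows by Gaussian mixtures, and Step 3 gives a sharp comparison
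for such mixtures. Step 4 combines them on sets of size $e^{O(m)}$. Step 5 passes to
arbitrary sets.

A \emph{cell} is a subset of $\B$ together with a center $w\in2\B$ at distance at most $1$
from all its points. For $a$ in a cell, define $\xi(a)\in\R^m$ by
\[
\xi_i(a)=\ip{X_i}w+\ip{Q_i^{1/2}\vg_i}{a-w},
\]
where the $\vg_i$ are new independent standard Gaussian vectors.

\smallskip\noindent\textbf{Step 1: Marginals on a cell.}
\begin{lemma}\label{lem:clt}
Let $\mathcal H$ be a finite set of bounded continuous functions on $\R^r$, and let
$\eps\in(0,1)$. Then $\B$ can be partitioned into at most $(2mn)^{C(K,\eps,\mathcal H)}$
cells so that
\[
\big|\E\varphi(\ip{X_i}{a_1},\dots,\ip{X_i}{a_r})-\E\varphi(\xi_i(a_1),\dots,\xi_i(a_r))\big|\le\eps
\]
for all $i\le m$, all $\varphi\in\mathcal H$, and all $a_1,\dots,a_r$ in one cell.
\end{lemma}
\begin{proof}
All coordinates of both vectors have second moment at most $5$. Extend each $\varphi$ from
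a large cube to a continuous periodic function with no larger supremum norm, and
approximate that uniformly by a trigonometric polynomial. After decreasing $\eps$, it
suffices to treat $\varphi(x)=e^{\mathrm i\ip sx}$ for $s$ in a fixed finite set. Let
$M\ge1$ bound $\|s\|_1$ on this set.

Put $u=\sum_ls_l(a_l-w)/M$, $\chi=\exp(\mathrm i\ip{X_i}w\sum_ls_l)$,
$\sigma=2e^{K^2M^2/2}/\eps$, and
\[
h_u=e^{-K^2M^2/2}\big(e^{\mathrm iKM\ip{G_i}u+K^2M^2\|u\|^2/2}-1\big).
\]
For $u,u'\in\B$ we have
$|\E h_u\overline{h_{u'}}|=e^{-K^2M^2}|e^{K^2M^2\ip u{u'}}-1|\le|\ip u{u'}|$. The two
expectations in the lemma are $\E\chi e^{\mathrm iM\ip{X_i}u}$ and
$\E\chi e^{-M^2u^TQ_iu/2}$. By \eqref{identity} with $\zeta=\mathrm iM$, their difference is
\begin{equation}\label{diff}
\frac\eps2\,\E\big[\sigma\chi\,e^{-M^2u^TQ_iu/2}\,h_u\big].
\end{equation}

Assign to $w$ the $(1,\sigma)$-tests with $F=\sigma\chi e^{-M^2q/2}$, for every $i$, every
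$s$, and every $q$ in a $2/(\sigma M^2)$-net for $Q_i$ from Lemma \ref{lem:net}. Apply
Lemma \ref{lem:dec} and turn its cover into a partition. If all $a_l-w$ lie in $V_w$, then
so does $u$, because $V_w$ is symmetric and convex. Replacing $u^TQ_iu$ by its nearest net
point changes the expectation in \eqref{diff} by at most $1$, and leaves a test of modulus
at most $1$. So \eqref{diff} has modulus at most $\eps$.
\end{proof}

\noindent\textbf{Step 2: Replacing the rows.}
Let $\phi_R$ clip each coordinate to $[-R,R]$.
\begin{lemma}\label{lem:lind}
For $R,\Lambda\ge1$ and $\eps\in(0,1)$, there is a partition of $\B$ into at most
$(2mn)^{C(K,\eps,R,\Lambda)}$ cells with the following property. Let $U$ be a nonempty
subset of a cell with $|U|\le e^{\Lambda m}$, let $\Psi_a:\R^m\to\R$ be $1$-Lipschitz for
each $a\in U$, and put
\[
M=\max_{a\in U}\Psi_a(\phi_R(Aa)),\qquad\widetilde M=\max_{a\in U}\Psi_a(\phi_R(\xi(a))).
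\]
Then $|\E M-\E\widetilde M|\le9\eps\sqrt m$ and
$\PP\{M>\E M+5\eps\sqrt m\}\le e^{-\eps^4m/(8R^4)}$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be a finite $\eps$-net in $[-R,R]$, and set
\[
M^\circ=\max_{a\in U,\ v\in\mathcal V^m}
\Big[\Psi_a(v)-\frac{\|\phi_R(Aa)-v\|^2}{\eps\sqrt m}\Big].
\]
Choosing a nearest $v$ shows $M^\circ\ge M-2\eps\sqrt m$. The inequality
$d-d^2/(\eps\sqrt m)\le\eps\sqrt m/4$ shows $M^\circ\le M+\eps\sqrt m/4$. Changing one row
changes $M^\circ$ by at most $4R^2/(\eps\sqrt m)$, so Fact \ref{f:bern}(ii) gives the tail
bound.

Let $\beta=(\Lambda+\log|\mathcal V|)/\eps$, and for $v\in\mathcal V$ let
$e_v(x)=\exp(-\beta(\phi_R(x)-v)^2/\eps)$. Then $M^\circ$ is within $\eps\sqrt m$ of
\begin{equation}\label{soft}
\frac1{\beta\sqrt m}\log\sum_{a\in U,\ v\in\mathcal V^m}
e^{\beta\sqrt m\,\Psi_a(v)}\prod_{i=1}^me_{v_i}(\ip{X_i}a).
\end{equation}
The same approximations hold for $\widetilde M$. Replace $\ip{X_i}a$ by $\xi_i(a)$ one row
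at a time. Given the other rows, the $i$th replacement changes the expected logarithm by
\[
\E\log\int e_{v_i}(\xi_i(a))\,d\mu(a,v)-\E\log\int e_{v_i}(\ip{X_i}a)\,d\mu(a,v),
\]
where the probability measure $\mu$ does not depend on row $i$.

Both integrals lie in $[e^{-4\beta R^2/\eps},1]$. Approximate the logarithm on this interval
within $\eps$ by a polynomial, say of degree $r$. The $l$th power of either integral is an
average of products of $l$ functions $e_v$, evaluated at $l$ points of $U$. Apply Lemma
\ref{lem:clt} to all such products with $l\le r$, with accuracy $\eps$ divided by one plus
the sum of the absolute coefficients of the polynomial. Each replacement then costs at
most $3\eps$. In total the mean of \eqref{soft} changes by at most
$3\eps m/(\beta\sqrt m)\le3\eps\sqrt m$.
\end{proof}

\noindent\textbf{Step 3: A Gaussian comparison.}
\begin{lemma}\label{lem:comp}
Let $U\subset\R^n$ be finite and $h:U\to\R$. Let $\Psi:\R^m\to\R$ be $1$-Lipschitz, and let
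$\ell_1,\dots,\ell_m:U\to\R^n$ be $K$-Lipschitz. For independent standard Gaussian vectors
$\vg,\vg_i$ and scalars $\nu_i$,
\[
\E\max_{a\in U}\big[h(a)+\Psi\big((\ip{\vg_i}{\ell_i(a)})_i\big)\big]
\le\E\max_{a\in U}\big[h(a)+\Psi\big((\nu_i\|\ell_i(a)\|)_i\big)+K\ip\vg a\big].
\]
\end{lemma}
\begin{proof}
By mollification, assume that $\Psi$ has bounded continuous second derivatives. Consider
\[
F\big((v_a,s_a)_{a\in U}\big)=\beta^{-1}\log\sum_ae^{\beta(h(a)+\Psi(v_a)+s_a)},
\]
and let $p_a$ be the normalized summands. Interpolate with weights $\sqrt{1-t}$ and
$\sqrt t$ between the Gaussian arrays $((\ip{\vg_i}{\ell_i(a)})_i,0)_a$ and
$((\nu_i\|\ell_i(a)\|)_i,K\ip\vg a)_a$. The covariance of $v_{a,i}$ and $v_{a',i}$
increases at the rate
\[
d_i(a,a')=\|\ell_i(a)\|\|\ell_i(a')\|-\ip{\ell_i(a)}{\ell_i(a')}
\in\big[0,\tfrac12K^2\|a-a'\|^2\big].
\]
This vanishes for $a=a'$, so no second derivative of $\Psi$ contributes. Gaussian
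integration by parts gives
\[
\frac d{dt}\E F=\frac\beta2\,\E\sum_{a,a'}p_ap_{a'}
\Big[\frac{K^2}2\|a-a'\|^2-\sum_id_i(a,a')\,\partial_i\Psi(v_a)\,\partial_i\Psi(v_{a'})\Big].
\]
Each bracket is nonnegative because $\|\nabla\Psi\|\le1$. Let $\beta\to\infty$.
\end{proof}

\noindent\textbf{Step 4: Sets of exponential size.}
\begin{lemma}\label{lem:coarse}
For $\Lambda\ge1$ and $\eps\in(0,1)$ there is $c=c(K,\eps,\Lambda)>0$ with the following
property. Let $\log(2n)\le cm$, let $P\subset\B$ with $|P|\le e^{\Lambda m}$, let
$h:P\to\R$, and let $\psi$ be $1$-Lipschitz. With probability at least $1-e^{-cm}$,
\[
\max_{a\in P}\big[h(a)+\psi(Aa)-\E\psi(Aa)\big]\le\Theta+C\eps\sqrt m,\qquad
\Theta:=\E\max_{a\in P}\big[h(a)+K\ip\vg a\big].
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:lind} sees only bounded coordinates. On the few rows where $Aa$ is large we
will use $K\mG$ instead.

\emph{Parameters.} Put $\Lambda'=K(\sqrt{2\Lambda}+3)$. By \eqref{chevet},
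$\max_P\|Aa\|\le\Lambda'\sqrt m$ with probability at least $1-e^{-m}$. Let
$J=\lceil\Lambda'^2/\eps^2\rceil$ and $R_1=2K^2/\eps$. Given $R_j$, set
$c_j=\eps^4/(8R_j^4)$. Choose $R_{j+1}>R_j$ so large that
$\kappa_j=\Lambda'^2/R_{j+1}^2$ satisfies
\[
K^2\kappa_j\le\eps^2,\qquad\kappa_j\log(e/\kappa_j)\le c_j/2.
\]
For each $j\le J$, take the partition of Lemma \ref{lem:lind} with $R=R_j$. In a cell with
center $w$, write $q_i(a)=(a-w)^TQ_i(a-w)$. Apply Lemma \ref{lem:net} to the matrix $Q$ of
a uniformly random row, and split each cell into at most $(2n)^{CK^2/\eps^4}$ cells with
the same center, within each of which
\begin{equation}\label{refine}
\sum_{i=1}^m\E|q_i(a)-q_i(a')|\le\eps^2m.
\end{equation}

Fix $j\le J$, a set of rows $S$ with $|S|\le\kappa_jm$, and a nonempty intersection $U$ of
$P$ with a cell of the $j$th partition. Subscripts $S$ and $S^c$ select rows or
coordinates. Define
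\[
M_{j,S,U}=\max_{a\in U}\big[h(a)-\E\psi(Aa)+\psi\big(K\mG_Sa,\ \phi_{R_j}(A_{S^c}a)\big)\big].
\]

\emph{The mean of $M_{j,S,U}$.} The rows outside $S$ are independent of $\mG_S$. So Lemma
\ref{lem:lind} applies given $\mG_S$, and replaces $A_{S^c}a$ by $\xi_{S^c}(a)$ at a cost of
$9\eps\sqrt m$. Put $\Psi(v)=\psi(v_S,\phi_{R_j}(v_{S^c}))$ and
\[
(\mu_i,\ell_i(a))=
\begin{cases}(0,\ Ka),&i\in S,\\(\ip{X_i}w,\ Q_i^{1/2}(a-w)),&i\notin S.\end{cases}
\]
Let $W_i(a)=\mu_i+\nu_i\|\ell_i(a)\|$, and let $a_0$ minimize $\E\psi(Aa)$ on $U$. Lemma
\ref{lem:comp}, applied to $\Psi(\mu+\cdot)$ given $(X_i,Q_i)_{i\notin S}$, yields
\begin{equation}\label{mean}
\E M_{j,S,U}\le\Theta+\big[\E\Psi(W(a_0))-\E\psi(Aa_0)\big]
+\E\max_{a\in U}\|W(a)-W(a_0)\|+9\eps\sqrt m.
\end{equation}

The vector $W(a_0)$ has the law of $(K\mG_Sa_0,\xi_{S^c}(a_0))$. By Lemma \ref{lem:lind}
for $\{a_0\}$, the bracket in \eqref{mean} is at most
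\[
9\eps\sqrt m+\E\|(K\mG-A)_Sa_0\|+\E\|Aa_0-\phi_{R_j}(Aa_0)\|
\le9\eps\sqrt m+K\sqrt{|S|}+\frac{K^2\sqrt{3m}}{R_j}\le11\eps\sqrt m.
\]
Here we used \eqref{moments} and $(|x|-R)_+^2\le x^4/R^2$. Next,
\[
\|W(a)-W(a_0)\|^2\le K^2\sum_{i\in S}\nu_i^2+\sum_{i\notin S}\nu_i^2|q_i(a)-q_i(a_0)|.
\]
Let $\theta_i$ be independent signs. By \eqref{refine}, symmetrization and contraction, the
expected maximum of the right side over $U$ is at most
\[
2\eps^2m+C\,\E\Big\|\sum_{i\notin S}\theta_i\nu_i^2Q_i\Big\|
\le2\eps^2m+CK^2\sqrt{m\log(2n)}\le4\eps^2m,
\]
where we used Fact \ref{f:nck}. Hence $\E M_{j,S,U}\le\Theta+22\eps\sqrt m$.

\emph{Union bound.} The conditional mean $\E[M_{j,S,U}\mid\mG_S]$ is a $K$-Lipschitz
function of $\mG_S$, and $c_j\le\eps^2/(2K^2)$. Fact \ref{f:gauss}(i) and the tail bound in
Lemma \ref{lem:lind} give
\[
\PP\{M_{j,S,U}>\Theta+28\eps\sqrt m\}\le2e^{-c_jm}.
\]
For each $j$ there are at most $e^{c_jm/2}$ sets $S$ and, if $c$ is small, at most
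$e^{c_jm/4}$ cells. So the event $\mathcal E$ that some $M_{j,S,U}$ exceeds
$\Theta+28\eps\sqrt m$ has probability at most $2Je^{-c_Jm/4}$.

\emph{Return to $A$.} Let $\mathcal E'$ be the event that
$\max_P\|Aa\|\le\Lambda'\sqrt m$ and the maximum in the lemma exceeds
$\Theta+31\eps\sqrt m$. On $\mathcal E'$, let $a$ be a maximizer. For some $j\le J$, the
coordinates of $Aa$ with modulus in $(R_j,R_{j+1}]$ have squares summing to at most
$\eps^2m$. The set $S=\{i:|\ip{X_i}a|>R_{j+1}\}$ then satisfies
\[
|S|\le\kappa_jm,\qquad\|A_{S^c}a-\phi_{R_j}(A_{S^c}a)\|\le\eps\sqrt m.
\]
The choices of $a$, $j$ and $S$ depend only on $A$. By \eqref{moments} and Markov's
inequality, given $A$ we have $\|(K\mG-A)_Sa\|\le2\eps\sqrt m$ with probability at least
$3/4$, and in that case $\mathcal E$ occurs. Therefore
$\PP(\mathcal E')\le\frac43\PP(\mathcal E)$, which proves the lemma.
\end{proof}

\noindent\textbf{Step 5: Arbitrary sets.}
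We may assume that $T$ is finite. By \eqref{chevet}, with probability at least $1-e^{-m}$,
\[
\sup_{a\in T}|\psi(Aa)-\E\psi(Aa)|\le\sup_{a\in T}\|Aa\|+\sqrt m\le K\omega(T)+4K\sqrt m.
\]
This proves the theorem if $\omega(T)\ge4\sqrt m/\eps$, so assume the contrary.

Let $N=\lceil C/\eps^2\rceil$. By Fact \ref{f:mm}, each $a\in T$ satisfies
$2^{k/2}\dist(a,T^{(k)})\le\eps\sqrt m$ for one of the first $N$ integers $k\ge\log_2m$.
Split $T$ into $N$ classes accordingly. By a union bound, it suffices to treat one class
$T'$, with a fixed $k$. Put $\ell=2^k\in[m,2^Nm]$ and $\eta=\eps\sqrt{m/\ell}\le\eps$.
Partition $T'$ into nonempty pieces $T'_p\subset p+\eta\B$, indexed by
$P\subset T^{(k)}$. Then $|P|\le e^\ell$.

Apply \eqref{chevet} to each $T'_p-p$ with $s=2\sqrt\ell$. With probability at least
$1-e^{-m}$, all $p\in P$ and $a\in T'_p$ satisfy
$\|A(a-p)\|\le K\omega(T'_p)+3K\eps\sqrt m$. Since $\E\|A(a-p)\|\le\eps\sqrt m$,
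\[
\psi(Aa)-\E\psi(Aa)\le K\omega(T'_p)+\psi(Ap)-\E\psi(Ap)+4K\eps\sqrt m.
\]
Now use Lemma \ref{lem:coarse} with $\Lambda=2^N$ and $h(p)=K\omega(T'_p)$. To bound
$\Theta$, note that $F_p=\max_{a\in T'_p}\ip\vg{a-p}$ is $\eta$-Lipschitz in $\vg$ and has
mean $\omega(T'_p)$. By Fact \ref{f:gauss}(i),
\[
\frac\Theta K\le\E\max_{p\in P}\big[F_p+\ip\vg p\big]+\E\max_{p\in P}\big[\E F_p-F_p\big]
\le\omega(T)+\eta\sqrt{2\ell}=\omega(T)+\eps\sqrt{2m}.
\]
So $\sup_{T'}[\psi(Aa)-\E\psi(Aa)]\le K\omega(T)+CK\eps\sqrt m$, outside probability
$2e^{-c(K,\eps)m}$. Apply this to all $N$ classes and to $\pm\psi$. Replacing $\eps$ by
$\eps/(CK)$ and decreasing $c$ gives the theorem.\hfill$\square$

\end{document}
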